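\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A Multi-Step Inertial Forward-Backward Splitting Algorithm With Optimal Speedup for Monotone Inclusion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much inertial steps can accelerate the forward-backward algorithm for the sum of a co-coercive and a maximal monotone operator. For any number $m$ of constant inertial parameters, we characterize weak convergence on the class of averaged operators and compute the exact asymptotic worst case of the last residual. One inertial step never improves this worst case, two steps can more than halve the number of iterations, and the best speedup with $m$ steps is $\frac{16}{27}m+O(1)$. For every budget of $N\ge m$ iterations, the best residual that constant parameters can guarantee has order $1/\sqrt{mN}$. With variable parameters, two inertial steps already give the optimal rate $O(1/k)$, and $o(1/k)$ on each problem, without an anchor or correction term in the update.
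\end{abstract}

\noindent\textbf{Keywords:} Multi-step inertia, double inertial, monotone inclusion problem, worst-case rate, weak convergence

\section{Introduction}

Let $H$ be a real Hilbert space, let $A:H\to H$ be $\alpha$-co-coercive and let $B:H\to2^H$ be maximal monotone. We study the problem of finding $p^*\in H$ with
\begin{equation}\label{prob}
0\in Ap^*+Bp^*.
\end{equation}
It covers convex minimization, variational inequalities and saddle point problems, and through them many models of regression and classification. The basic method, which goes back to Lions and Mercier \cite{LM}, is the forward-backward algorithm
\[
p_{k+1}=\T p_k,\qquad \T=(I+\lambda B)^{-1}(I-\lambda A),\qquad 0<\lambda<2\alpha .
\]
Its residual $\|p_k-\T p_k\|$ has worst-case order $1/\sqrt k$.

In 1964, Polyak \cite{P64} proposed to speed up iterative methods by using earlier iterates. In 2001, Alvarez and Attouch \cite{AA} proved weak convergence of
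\[
p_{k+1}=\T\big(p_k+\vartheta(p_k-p_{k-1})\big)
\]
for $A=0$ and $0\le\vartheta<\frac13$; see \cite{LP} for general $A$. For convex minimization, one inertial step with a suitable variable parameter gives a faster rate \cite{BT}. For inclusions the situation is different. In 2019 and 2020, Poon and Liang \cite{PL19,PL20} exhibited splitting problems on which one inertial step slows the method down, while two steps speed it up.

Sufficient conditions for convergence with several inertial steps were given in \cite{CG,Dong}, and with two steps in \cite{IS,JSYX}. In 2025, I\c{s}\i k, Karahan and Erkaymaz \cite{IKE} gave such conditions for the double inertial algorithm
\begin{equation}\label{double}
w_k=p_k+\vartheta(p_k-p_{k-1})+\delta(p_{k-1}-p_{k-2}),\qquad
p_{k+1}=(1-\E_k)w_k+\E_k\T w_k,
\end{equation}
and reported good numerical performance. As they recall, Polyak \cite{P87} suggested that further inertial steps should give faster methods, but proved neither convergence nor a speedup.

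Sharp rates are known in other settings. In 2020, Gu and Yang \cite{GY} found the exact worst case of the proximal point method without inertia. In the same year, Golowich, Pattathil and Daskalakis \cite{GPD} proved a lower bound of order $1/\sqrt k$ for stationary multi-step methods in monotone games. Its constant depends on the method, so it does not tell what additional steps can gain. The order $1/k$ is optimal among all deterministic methods \cite{PR}. It is reached by Halpern's anchoring \cite{SS,Lieder} and by inertial methods with a correction term \cite{Kim,BNZ}, and neither has the form \eqref{double}.

Motivated by these works, we answer Polyak's question for the $m$-step version of \eqref{double}. As in \cite{IKE}, we use $\T$ through its averagedness, and worst cases are taken over all averaged operators. Our contributions are the following.
\begin{itemize}
\item For every $m$, we characterize the constant parameters that give weak convergence (Theorem \ref{Tconv}). We show that their worst-case speedup over the best method without inertia is an explicit number $\sigma$ (Theorem \ref{Trate}).
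\item The supremum of $\sigma$ is $1$ for one step, exceeds $2$ for two steps, and is $\frac{16}{27}m+O(1)$ for $m$ steps (Theorem \ref{Tspeed}).
\item For all $1\le m\le N$, the best residual after $N$ iterations has order $1/\sqrt{mN}$, with absolute constants (Theorem \ref{Tfinite}).
\item An explicit schedule of $(\vartheta,\delta)$ gives \eqref{double} the optimal order $1/k$ (Theorem \ref{Tvar}).
\end{itemize}

\section{Preliminaries}

A mapping $S:H\to H$ is \emph{nonexpansive} if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$. Its set of fixed points is $F(S)$. For $0<\eta\le1$, the mapping $U=(1-\eta)I+\eta S$ is called \emph{$\eta$-averaged}, and it satisfies
\begin{equation}\label{avg}
\|Ux-Uy\|^2\le\|x-y\|^2-\tfrac{1-\eta}{\eta}\|(I-U)x-(I-U)y\|^2 .
\end{equation}
The operator $A$ is \emph{$\alpha$-co-coercive} if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. We regard $\mathbb C$ as a real Hilbert space of dimension two.

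For a polynomial $f(z)=\sum f_jz^j$ and a sequence $\{x_k\}$, we write $f(Z)x_k=\sum f_jx_{k-j}$ and $\Delta x_k=x_k-x_{k-1}$. We call $f$ \emph{stable} if it has no zero in $|z|\le1$. The Taylor coefficients of $1/f$ then decay geometrically. Hence $\{x_k\}$ is bounded, or tends to zero, whenever $\{f(Z)x_k\}$ does.

We use four classical facts. See \cite{BC} for (i) and (ii), \cite{Sz} for (iii) and \cite{W} for (iv).
\begin{description}
\item[(i)] We have $\T=(1-\kappa)I+\kappa S$, where $\kappa=\frac{2\alpha}{4\alpha-\lambda}$, $S$ is nonexpansive and $F(S)=(A+B)^{-1}(0)$. If $A=0$, one can take $\kappa=\frac12$, and every nonexpansive $S$ arises in this way.
\item[(ii)] (Opial's lemma and demiclosedness.) Let $S$ be nonexpansive with $F(S)\ne\emptyset$. If $x_k-Sx_k\to0$ and $\|x_k-p^*\|$ converges for each $p^*\in F(S)$, then $\{x_k\}$ converges weakly to a point of $F(S)$.
\item[(iii)] (Fej\'er--Riesz.) A nonzero, nonnegative, even trigonometric polynomial of degree at most $m$ equals $|f|^2$ on $|z|=1$, where $f$ is a real polynomial of degree at most $m$ with no zero in $|z|<1$.
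\item[(iv)] (Takenaka--Malmquist.) If $|\zeta_0|,\dots,|\zeta_m|<1$, the functions
\[
b_j(z)=\frac{\sqrt{1-|\zeta_j|^2}}{1-\zeta_jz}\prod_{l<j}\frac{z-\overline{\zeta_l}}{1-\zeta_lz},\qquad 0\le j\le m,
\]
are orthonormal for normalized arc length on $|z|=1$.
\end{description}

\section{Main Results}

We first treat constant parameters. For $m=2$, the following algorithm is \eqref{double} with constant relaxation.

\begin{algorithm}\label{alg}\ \par
\textbf{Step 1.} Fix $m\ge1$, real numbers $\vartheta_1,\dots,\vartheta_m$, a relaxation $\E\in(0,1/\kappa]$ and points $p_{-m},\dots,p_0\in H$. Set $k=0$.

\textbf{Step 2.} Compute
\[
w_k=p_k+\sum_{j=1}^m\vartheta_j(p_{k-j+1}-p_{k-j}),\qquad p_{k+1}=(1-\E)w_k+\E\T w_k .
\]

\textbf{Step 3.} Replace $k$ by $k+1$ and go to Step 2.
\end{algorithm}

Put $\eta=\kappa\E\in(0,1]$, so that $p_{k+1}=(1-\eta)w_k+\eta Sw_k$. We regard $\eta,\vartheta_1,\dots,\vartheta_m$ as the parameters and define
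\[
c=1-2\eta,\qquad q(z)=1-\sum_{j=1}^m\vartheta_jz^j,\qquad K(z)=c+\frac{2\eta}{(1-z)q(z)} .
\]
Note that $K(0)=1$.

\medskip\noindent\textbf{Assumption A.} The mapping $S$ is nonexpansive and $F(S)\neq\emptyset$.

\medskip\noindent\textbf{Assumption B.}
\begin{description}
\item[(i)] The polynomial $q$ is stable.
\item[(ii)] $\re K(z)>0$ whenever $|z|=1$ and $z\ne1$.
\end{description}

Assumption A holds whenever \eqref{prob} has a solution. Under Assumption B we have $q(1)>0$, and we set
\begin{equation}\label{sigma}
h=\frac{2\eta}{q(1)},\qquad \nu=c+\frac h2+h\,\frac{q'(1)}{q(1)},\qquad \sigma=2h\nu .
\end{equation}
Expanding at $z=1$ gives
\begin{equation}\label{Kexp}
K(\e^{-x})=h/x+\nu+O(x)\qquad(x\to0).
\end{equation}
Thus $\re K(z)\to\nu$ as $z\to1$ on the unit circle, and $\sigma\ge0$. Without inertia $\sigma=4\eta(1-\eta)$, whose maximum is $1$.

Throughout, $v_k=\Delta p_k$ and $g_k=\frac12(w_k-Sw_k)$. For arbitrary parameters, Step 2 gives
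\begin{equation}\label{rel}
2\eta g_k=-q(Z)v_{k+1},\qquad \tfrac12(w_k+Sw_k)=p_{k+1}-cg_k ,
\end{equation}
and
\begin{equation}\label{res}
\|p_{k+1}-Sp_{k+1}\|\le\|p_{k+1}-Sw_k\|+\|w_k-p_{k+1}\|=2\|g_k\| .
\end{equation}
Now let $H=\mathbb C$, let $S$ be multiplication by $s\neq1$, and let $z(1-z)q(z)\ne0$. For $p_k=z^{-k}$, the right side of the second identity in \eqref{rel} is $-K(z)g_k$. It follows that
\begin{equation}\label{orbit}
p_k=z^{-k}\ \text{ satisfies Step 2}\quad\Longleftrightarrow\quad K(z)=\frac{s+1}{s-1}.
\end{equation}
In this case $|1-s|=2/|K(z)-1|$, and $|s|\le1$ if and only if $\re K(z)\le0$.

The first lemma turns Assumption B into an energy identity. The idea comes from Dahlquist's equivalence of A-stability and G-stability for multi-step methods \cite{Dahl}. See \cite{LRP} for related arguments in optimization.

\begin{lemma}\label{Lem}
Let Assumption B hold. For a sequence $x=\{x_k\}$ in $H$, put
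\[
Y_k=\frac{q(Z)x_k}{q(1)},\qquad G_k=-\frac{q(Z)\Delta x_{k+1}}{2\eta}.
\]
There are a positive semidefinite matrix $(Q_{jl})$ and a real polynomial $f$ of degree at most $m$, depending only on the parameters, such that
\[
V_k(x)=\|Y_k\|^2+\sum_{j,l=0}^{m-1}Q_{jl}\langle\Delta x_{k-j},\Delta x_{k-l}\rangle
\]
satisfies
\begin{equation}\label{energy}
V_{k+1}(x)-V_k(x)=-2h\langle G_k,x_{k+1}-cG_k\rangle-\|f(Z)\Delta x_{k+1}\|^2 .
\end{equation}
Moreover, $f$ has no zero in $|z|\le1$ except possibly $z=1$, and
\begin{equation}\label{fact}
|f(z)|^2=\frac{h}{2\eta^2}|q(z)|^2\re K(z)\quad(|z|=1,\ z\neq1),\qquad f(1)^2=\frac{\sigma}{h^2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $Y_{k+1}-Y_k=-hG_k$, we have
\begin{equation}\label{psi}
\|Y_{k+1}\|^2-\|Y_k\|^2=-2h\langle G_k,x_{k+1}-cG_k\rangle-\Psi ,
\end{equation}
where $\Psi=-2h\langle G_k,\,x_{k+1}-\frac12(Y_k+Y_{k+1})-cG_k\rangle$. Both entries of this inner product are linear combinations of $\Delta x_{k+1},\dots,\Delta x_{k+1-m}$. Hence
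\[
\Psi=\sum_{j,l=0}^m\Psi_{jl}\langle\Delta x_{k+1-j},\Delta x_{k+1-l}\rangle
\]
for a real symmetric matrix that depends only on the parameters.

Take $x_k=z^{-k}\in\mathbb C$ with $|z|=1$ and $z\ne1$. Then $|Y_k|$ is constant and $x_{k+1}-cG_k=-K(z)G_k$, so \eqref{psi} gives
\[
\sum_{j,l}\Psi_{jl}z^{j-l}=\frac{h}{2\eta^2}|q(z)|^2\re K(z)>0 .
\]
The Fej\'er--Riesz theorem provides $f$, and letting $z\to1$ gives the value of $f(1)^2$.

The entries of the matrix $M_{jl}=\Psi_{jl}-f_jf_l$ sum to zero along every diagonal. Therefore $Q_{jl}=\sum_{n=0}^{\min(j,l)}M_{j-n,l-n}$ vanishes when $\max(j,l)=m$. Also $M_{jl}=Q_{jl}-Q_{j-1,l-1}$, where entries with a negative index are zero. Substituting this in \eqref{psi} proves \eqref{energy}.

Finally, prescribe real numbers $\Delta x_0,\dots,\Delta x_{1-m}$ and continue the sequence by requiring $G_k=0$ for $k\ge0$. Then $Y_k$ is constant, and $\Delta x_k\to0$ because $q$ is stable. By \eqref{energy}, the quadratic form in $V_k(x)$ is nonincreasing with limit zero. Its initial value is thus nonnegative.
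\end{proof}

Let Assumptions A and B hold and let $p^*\in F(S)$. We apply the lemma to $\{p_k-p^*\}$ and to $\{v_k\}$, writing
\[
V_k=V_k(p-p^*),\qquad D_k=V_k(v),\qquad y_k=\frac{q(Z)p_k}{q(1)}-p^*,\qquad d_k=f(Z)v_{k+1}.
\]
By \eqref{rel}, the inner products in \eqref{energy} are, respectively,
\[
\tfrac14\big(\|w_k-p^*\|^2-\|Sw_k-p^*\|^2\big)\quad\text{and}\quad
\tfrac14\big(\|w_k-w_{k-1}\|^2-\|Sw_k-Sw_{k-1}\|^2\big).
\]
Both are nonnegative, and so
\begin{align}
V_{k+1}&\le V_k-\|d_k\|^2, & V_k&\ge\|y_k\|^2 &&(k\ge0),\label{V}\\
D_{k+1}&\le D_k-\|\Delta d_k\|^2, & D_k&\ge\|\Delta y_k\|^2=h^2\|g_{k-1}\|^2 &&(k\ge1).\label{D}
\end{align}

\begin{theorem}\label{Tconv}
The following statements about Algorithm \ref{alg} are equivalent.
\begin{description}
\item[(a)] Assumption B holds.
\item[(b)] For every $H$, every $S$ satisfying Assumption A and all initial points, $\{p_k\}$ converges weakly to a point of $F(S)$.
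\item[(c)] For all initial points, $\{p_k\}$ converges whenever $H=\mathbb C$ and $S$ is multiplication by a number of modulus at most $1$.
\end{description}
\end{theorem}

\begin{proof}
Assume (a). By \eqref{V}, $\{y_k\}$ is bounded and $d_k\to0$. Since $q$ is stable, $\{p_k\}$ is bounded. Write $f=(1-z)^n\tilde f$ with $\tilde f$ stable. Then $\Delta^{n+1}p_k\to0$.

If a bounded sequence satisfies $\Delta^2x_k\to0$, then $l\Delta x_k=x_{k+l}-x_k+o(1)$ for each fixed $l$, and hence $\Delta x_k\to0$. Using this $n$ times gives $v_k\to0$. Thus $p_k-Sp_k\to0$ by \eqref{rel} and \eqref{res}, and $V_k-\|p_k-p^*\|^2\to0$. Since $V_k$ converges, Opial's lemma gives (b). Clearly (b) implies (c).

Assume that (a) fails. If $q(z)=0$ with $|z|\le1$, take $S=I$. The divergent sequence $p_k=z^{-k}$, or $p_k=k$ if $z=1$, satisfies Step 2. If $q$ is stable and B(ii) fails, \eqref{orbit} provides a divergent sequence. So (c) fails.
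\end{proof}

We next compute the worst case for a start from rest. Let
\[
\rho_k=\sup\frac{\|p_k-Sp_k\|}{\|p_0-p^*\|},
\]
where the supremum is over all $H$, all nonexpansive $S$, all $p^*\in F(S)$ and all $p_{-m}=\dots=p_0\ne p^*$.

\begin{theorem}\label{Trate}
Under Assumption B,
\[
\lim_{k\to\infty}k\rho_k^2=\frac{4}{\e\,\sigma},
\]
where the right side is $+\infty$ if $\sigma=0$.
\end{theorem}

Thus, for $\sigma>0$, the number of iterations needed to guarantee a relative residual $\varepsilon$ is asymptotic to $4/(\e\sigma\varepsilon^2)$. We call $\sigma$ the \emph{speedup}. The case $\eta=\frac12$ without inertia follows from \cite{GY}.

\begin{proof}
\emph{Lower bound.} Let $H=\mathbb C$ and $p_0=1$. Let $S$ be multiplication by $s=\exp(\ii t+O(t^3))$, where $t>0$ is small and $|s|\le1$; for example, $s=\e^{\ii t}$. The vector $(p_k,\dots,p_{k-m})$ evolves by a matrix that is analytic in $s$. At $s=1$ this matrix has the simple eigenvalue $1$, with the initial vector as eigenvector, and its other eigenvalues lie in the open unit disc. Hence, for some $r<1$ and uniformly for small $t$,
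\[
p_k=(1+O(t))\e^{kx}+O(r^k),
\]
where $\e^x$ is the eigenvalue near $1$. By \eqref{Kexp} and \eqref{orbit}, $h/x+\nu=-2\ii/t+O(t)$. Therefore
\[
x=\tfrac12\ii ht-\tfrac18\sigma t^2+O(t^3).
\]
With $t=\tau/\sqrt k$ we obtain $k|p_k-sp_k|^2\to\tau^2\e^{-\sigma\tau^2/4}$. The supremum over $\tau>0$ is $4/(\e\sigma)$.

\emph{Upper bound.} Let $\sigma>0$ and $\|p_0-p^*\|=1$, so that $V_0=1$. All implied constants below depend only on the parameters. Put $\gamma=f(1)$, and set $v_k=0$ for all $k\le0$.

The polynomial $f$ is now stable, so \eqref{V} gives $\sum\|v_k\|^2=O(1)$. Hence $\sum D_k=O(1)$. By \eqref{D},
\[
D_k=O(1/k),\qquad \sum_{k\ge0}(k+1)\|\Delta d_k\|^2\le\|d_0\|^2+2\sum_{k\ge1}D_k=O(1).
\]
Convolution with the coefficients of $1/f$ preserves this weighted bound. So $\varepsilon_k=\sum_{j=0}^m\|\Delta v_{k+1-j}\|$ satisfies $\sum k\varepsilon_k^2=O(1)$. The vectors $v_{k+1},\dots,v_{k-m}$ all lie within $\varepsilon_k$ of $v_k$, which gives
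\begin{equation}\label{approx}
\begin{gathered}
d_k=\gamma v_k+O(\varepsilon_k),\qquad \Delta y_{k+1}=v_k+O(\varepsilon_k),\\
D_k=\|v_k\|^2+O(\varepsilon_k\|v_k\|+\varepsilon_k^2).
\end{gathered}
\end{equation}
Together with \eqref{D}, this shows that $\|v_k\|$ and $\|d_k\|$ are $O(k^{-1/2})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{tail}
\sum_{k\ge n}(\varepsilon_k\|v_k\|+\varepsilon_k^2)=O(n^{-1/2}).
\end{equation}

Let $\varphi(t)=(1-t)\e^t$ and $\psi(t)=t\e^t$ on $[0,1]$. They satisfy
\[
\varphi'=-\psi,\qquad \psi'=\varphi+2\psi .
\]
Fix $n\ge2$ and $N\ge1$. For $n\le k\le n+N$, let $\varphi_k,\psi_k,\psi'_k$ denote the values at $(k-n)/N$, and define
\[
\Gamma_k=\varphi_kV_k+\gamma^2N\psi_kD_k .
\]
From \eqref{V} and \eqref{D},
\begin{align*}
\Gamma_{k+1}-\Gamma_k\le{}&-\varphi_{k+1}\|d_k\|^2+\gamma^2N(\psi_{k+1}-\psi_k)D_k\\
&-\psi_{k+1}\Big(\frac{\|y_k\|^2}{N}+\gamma^2N\|\Delta d_k\|^2\Big)+O(N^{-2}).
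\end{align*}
The expression in large parentheses is at least
\[
-2\gamma\langle\Delta d_k,y_k\rangle
=2\gamma\langle d_k,\Delta y_{k+1}\rangle-2\gamma\big(\langle d_k,y_{k+1}\rangle-\langle d_{k-1},y_k\rangle\big).
\]
Sum over $n\le k<n+N$. We have $\langle d_{k-1},y_k\rangle=O(n^{-1/2})$, and $\psi$ is bounded and monotone. So, after summation by parts, the last difference contributes $O(n^{-1/2})$. Using \eqref{approx} and \eqref{tail} for the other terms, we find
\[
\Gamma_{n+N}-\Gamma_n\le\gamma^2\sum_{k=n}^{n+N-1}(\psi_k'-\varphi_k-2\psi_k)\|v_k\|^2+O(n^{-1/2}+N^{-1}).
\]
The sum vanishes. Moreover, $\Gamma_n=V_n\le1$, while $\Gamma_{n+N}\ge\e\sigma N\|g_{n+N-1}\|^2$ by \eqref{fact} and \eqref{D}. Thus \eqref{res} gives
\[
\tfrac14\e\sigma N\rho_{n+N}^2\le1+O(n^{-1/2}+N^{-1}).
\]
Let $N\to\infty$ and then $n\to\infty$.
\end{proof}

We can now measure the value of additional inertial steps. Let $\sigma_m$ be the supremum of $\sigma$ over all $\eta\in(0,1]$ and $\vartheta_1,\dots,\vartheta_m$ that satisfy Assumption B.

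\begin{theorem}\label{Tspeed}\
\begin{description}
\item[(i)] $\sigma_1=1$, and for $m=1$ every $\vartheta_1\ne0$ gives $\sigma<1$.
\item[(ii)] $\sigma_2>2$.
\item[(iii)] For every $m\ge1$,
\[
\frac{16m-8}{27}\le\sigma_m\le\frac{16(m+2)}{27}+1 .
\]
The lower bound remains true if $\eta$ is fixed at $\frac12$.
\end{description}
\end{theorem}

\begin{proof}
(i) Here $|\vartheta_1|<1$ and $2\eta=h(1-\vartheta_1)$. So \eqref{sigma} becomes
\[
\sigma=h(2-h)-\frac{2h^2\vartheta_1^2}{1-\vartheta_1},
\]
which proves the claim.

(ii) Take $\eta=\frac12$, so that $1/K=(1-z)q$. For $|z|=1$ and $x=\re z$,
\begin{equation}\label{two}
\begin{gathered}
\re\big[(1-z)q(z)\big]=(1-x)\big(1-\vartheta_1+\vartheta_2-2(\vartheta_1+\vartheta_2)x-4\vartheta_2x^2\big),\\
\sigma=\frac{1-3\vartheta_1-5\vartheta_2}{(1-\vartheta_1-\vartheta_2)^3}.
\end{gathered}
\end{equation}
For $(\vartheta_1,\vartheta_2)=(\frac12,-\frac13)$, the quadratic factor is $(1-2x+8x^2)/6>0$ and the zeros of $q$ have modulus $\sqrt3$. So Assumption B holds, and $\sigma=252/125$.

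(iii) \emph{Upper bound.} Let Assumption B hold. By \eqref{fact}, $\re K=|F|^2$ on the unit circle, where $F$ is a constant multiple of $f/q$ and $|F(1)|^2=\nu$. The function $K(z)-\frac h2\frac{1+z}{1-z}$ is holomorphic on the closed disc and has the same real part on the circle. By the mean value property, the mean of $|F|^2$ is $1-h/2$. In particular $0<h<2$.

Write $q(z)=\prod_{j=1}^m(1-\zeta_jz)$ with $|\zeta_j|<1$, and put $\zeta_0=0$. Each $qb_j$ is a polynomial of degree at most $m$, and these $m+1$ polynomials are linearly independent. So $F$ lies in the span of $b_0,\dots,b_m$. By the Cauchy--Schwarz inequality,
\[
\nu\le\Big(1-\frac h2\Big)\sum_{j=0}^m|b_j(1)|^2
=\Big(1-\frac h2\Big)\sum_{j=0}^m\re\frac{1+\zeta_j}{1-\zeta_j}
=\Big(1-\frac h2\Big)\Big(m+1-2\frac{q'(1)}{q(1)}\Big).
\]
By \eqref{sigma}, the last factor is $m+2+2(c-\nu)/h$. Solving for $\nu$ gives
\[
\sigma\le(m+2)h^2\Big(1-\frac h2\Big)+c\,h(2-h).
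\]
Finally, $h^2(1-h/2)\le\frac{16}{27}$, $0<h(2-h)\le1$ and $c<1$.

\emph{Lower bound.} Take $\eta<1$ and $\vartheta_j=-\frac1{2m}$ for all $j$, that is,
\begin{equation}\label{slide}
w_k=p_k-\frac1{2m}(p_k-p_{k-m}).
\end{equation}
Then $(1-z)q=1-\phi$ with $\phi(z)=(1-\frac1{2m})z+\frac1{2m}z^{m+1}$. On the closed disc $|\phi|\le1$, and $\phi(z)=1$ only at $z=1$. Since $q(1)=\frac32$, the polynomial $q$ is stable. Also $\re\frac1{1-\phi}\ge\frac12$, so $\re K\ge1-\eta>0$. As $q'(1)=\frac{m+1}4$, formula \eqref{sigma} gives $\sigma\to(16m-8)/27$ when $\eta\to1$.

\emph{Lower bound for $\eta=\frac12$.} Let $m$ be odd and put $W(z)=\sum_{j=0}^m(1+(-1)^j\sqrt2)z^j$. Then $W(1)=m+1$, and the means of $|W|^2$ and $|(1-z)W|^2$ on the circle are $3(m+1)$ and $8m+6$. Let $P$ be the real polynomial with
\[
\re P=\frac{|(1-z)W|^2}{8m+6}\qquad(|z|=1).
\]
It has degree at most $m+1$, with $P(0)=1$ and $P(1)=0$. Define $q$ by $P=(1-z)q$, so that $K=1/P$.

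The number $q(1)$ is twice the mean of $\re P/|1-z|^2$, because this identity is linear in $P$ and holds for each $1-z^j$. Hence
\[
q(1)=\frac{3(m+1)}{4m+3},\qquad \nu=\frac{(m+1)^2}{(8m+6)q(1)^2},\qquad
\sigma=\frac{(4m+3)^2}{27(m+1)}\ge\frac{16m+8}{27}.
\]
Multiplying all $\vartheta_j$ by $t\in(0,1)$ replaces $P$ by $tP+(1-t)(1-z)$. This polynomial has positive real part on the closed disc except at its simple zero $z=1$, so Assumption B holds. Let $t\to1$. For even $m$, use $m-1$ steps.
\end{proof}

Theorem \ref{Tspeed} concerns fixed parameters as $k\to\infty$. We now allow the parameters to be tuned to a given number $N$ of iterations, and we do not require Assumption B. Let $\overline\rho_N$ be defined like $\rho_N$, but with arbitrary initial points and with denominator $\max_{-m\le j\le0}\|p_j-p^*\|$.

\begin{theorem}\label{Tfinite}
There is an absolute constant $C$ such that, for all $1\le m\le N$,
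\[
\frac1{130\sqrt{mN}}\le\inf_{\eta\in(0,1],\ \vartheta\in\mathbb R^m}\overline\rho_N\le\frac{C}{\sqrt{mN}} .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} As in \cite{GPD}, we use a slowly decaying solution of a linear problem. Let $r=1+1/N$, $M=34\sqrt{mN}$ and $P=(1-z)q/(2\eta)$, so that $K=c+1/P$. We claim that some $z$ satisfies
\begin{equation}\label{claim}
|z|\le r,\qquad P(z)\ne0,\qquad \re K(z)\le0,\qquad |K(z)|\le M .
\end{equation}
Such a $z$ is nonzero because $K(0)=1$. The sequence in \eqref{orbit} then gives
\[
\overline\rho_N\ge\frac{2r^{-N-m}}{M+1}\ge\frac{2\e^{-2}}{35\sqrt{mN}}\ge\frac1{130\sqrt{mN}} .
\]

Suppose that no $z$ satisfies \eqref{claim}, and put $\xi=c+\ii M$. At a zero of $1+\xi P$ we have $K=-\ii M$, so all these zeros lie in $|z|>r$. Since $P(1)=0$, we can write
\[
1+\xi P(1-t)=\prod_{j=0}^m(1-u_jt),\qquad |u_j-1|\ge r|u_j| .
\]
The last inequality implies $|u_j|^2\le\frac N2(1-2\re u_j)$. Write $P(1-t)=at+bt^2+\cdots$ with $a,b$ real. Then
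\[
\sum u_j=-\xi a,\qquad \sum u_j^2=\xi(\xi a^2-2b).
\]
The imaginary part of $\xi a^2-2b$ is $Ma^2$. Using $|c|\le1$ and $m+1\le2m$, we obtain
\[
|\xi|Ma^2\le\sum|u_j|^2\le N(m+|a|).
\]
Since $|\xi|M\ge2mN$, this forces $|a|\le1$. With $X=\sqrt{2mN}$, we get $\sum|u_j|^2\le X^2$. As $|\xi|\le2M$, we also get $|\sum u_j|=|\xi a|\le2X$.

Take $t=1/(4X)$. Expanding the logarithms gives
\[
\Big|\sum_j\log(1-u_jt)\Big|\le2Xt+\sum_{l\ge2}\frac{(Xt)^l}{l}\le\frac12+\frac1{24}<\log2 .
\]
Thus $|\xi P(1-t)|\le1$, and $|P(1-t)|\le1/M$.

Because \eqref{claim} has no solution, $L=P/(1+cP)=1/K$ is holomorphic in the unit disc and satisfies $\re L>-1/M$ there. Also $L(0)=1$ and $|L(1-t)|\le2/M$. Harnack's inequality for $\re L+1/M$ yields $3/M\ge t/2$. Hence $M\le24\sqrt{2mN}<34\sqrt{mN}$, a contradiction.

\emph{Upper bound.} Take $\eta=1$ and
\[
\pi_j=\frac1{8j^{3/2}\sqrt m}\ \ (1\le j\le m),\qquad \pi_0=1-\sum_{j=1}^m\pi_j,\qquad
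\tau_j=\sum_{l=j}^m\pi_l,\qquad \vartheta_j=-\tau_j .
\]
Then $\pi_0\ge\frac12$ and $\sum_{j=0}^m\tau_j=\sum_{j=0}^m(j+1)\pi_j\le\frac54$. Moreover, $w_k=\sum_{j=0}^m\pi_jp_{k-j}$. Normalize so that $p^*=0$ and the initial points lie in the unit ball. Then all $p_k$ lie in that ball, and
\begin{equation}\label{conv}
\|x_{k+1}\|\le\Big\|\sum_{j=0}^m\pi_jx_{k-j}\Big\|
\end{equation}
holds for $x=p$ when $k\ge0$, and for $x=v$ when $k\ge1$.

We first show by induction that, with $\Lambda=10^5$,
\begin{equation}\label{trans}
\|v_k\|\le\mu_k:=\frac{\Lambda m}{\min(k,m)^2}\qquad(k\ge1).
\end{equation}
Assume this up to $k$, and put $\mu=\mu_{k+1}$ and $l=\min(k+1,m)$. If $\mu\ge2$, which includes the case $k=0$, there is nothing to prove. Otherwise $J=\lceil4/\mu\rceil$ satisfies $J\le6l^2/(\Lambda m)\le l/2$.

The numbers $\min(\pi_j,\pi_J)$, $1\le j\le m$, are nonincreasing, and any sum of consecutive $v_j$ has norm at most $2$. Summation by parts gives
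\[
\Big\|\sum_{j=1}^m\min(\pi_j,\pi_J)v_{k-j}\Big\|\le2\pi_J\le\tfrac12\mu J\pi_J .
\]
The remaining weights in \eqref{conv} are supported on $0\le j<J$ and have total mass at most $1-J\pi_J$. For these $j$,
\[
\mu_{k-j}\le\mu\Big(1-\frac{j+1}l\Big)^{-2}\le\mu\Big(1+\frac{6(j+1)}l\Big).
\]
Therefore
\[
\|v_{k+1}\|\le\mu\Big(1-\frac{J\pi_J}2+\frac{15}{2l}\Big)\le\mu,
\]
because $J\pi_J=1/(8\sqrt{Jm})\ge\sqrt{\Lambda/6}/(8l)\ge15/l$. This proves \eqref{trans}.

Next put $\Phi_k(x)=\sum_{j=0}^m\tau_j\|x_{k-j}\|^2$. We use \eqref{conv}, the identity for the squared norm of a convex combination, and the bound $\pi_0\pi_j\ge1/(16m^2)$. They give
\[
\Phi_{k+1}(x)-\Phi_k(x)=\|x_{k+1}\|^2-\sum_{j=0}^m\pi_j\|x_{k-j}\|^2\le-\frac1{16m^2}\sum_{j=1}^m\|x_k-x_{k-j}\|^2 .
\]
Since $\Phi_0(p)\le\frac54$ and $\Phi_{2m}(v)\le\frac54\Lambda^2/m^2$, it follows that
\[
\sum_{k\ge0}\sum_{j=1}^m\|p_k-p_{k-j}\|^2\le20m^2,\qquad
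\sum_{k\ge2m}\sum_{j=1}^m\|v_k-v_{k-j}\|^2\le20\Lambda^2 .
\]
Splitting $p_k-p_{k-m}$ at $p_{k-j}$ and averaging over $j$, the first bound gives $\sum_{k\ge m}\|p_k-p_{k-m}\|^2\le80m$. From the identity
\[
mv_k=\sum_{j=1}^m(v_k-v_{k-j})+(p_{k-1}-p_{k-1-m})
\]
we then obtain $\sum_{k\ge2m}\|v_k\|^2\le(40\Lambda^2+160)/m$.

So $\sum_{k\ge3m}\Phi_k(v)=O(1/m)$, with an absolute constant. Since $\Phi_k(v)$ is nonincreasing, $\Phi_N(v)=O(1/(mN))$ for $N\ge4m$. By \eqref{rel} and \eqref{res},
\[
\|p_N-Sp_N\|^2\le\Big\|\sum_{j=0}^m\tau_jv_{N-j}\Big\|^2\le\tfrac54\Phi_N(v).
\]
This settles the case $N\ge4m$. If $4\le N<4m$, use only $\lfloor N/4\rfloor\ge m/8$ inertial steps. If $N<4$, the method without inertia has $\overline\rho_N\le2$.
\end{proof}

By fact (i) of Section 2, the upper bounds on the residual apply to every solvable problem \eqref{prob}, and all the results above are sharp for inclusions with $A=0$ and $\kappa=\frac12$. The rates are also sharp for forward-backward problems with prescribed $\alpha$ and $\lambda$.

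\begin{corollary}\label{Cor}
Fix $0<\lambda<2\alpha$ and $\kappa=\frac{2\alpha}{4\alpha-\lambda}$. In the definitions of $\rho_k$ and $\overline\rho_k$, use the residual $\|p_k-\T p_k\|$ and take the supremum over solvable problems \eqref{prob} only. Then $k\rho_k^2\to4\kappa^2/(\e\sigma)$ under Assumption B. Moreover, the infimum of $\overline\rho_N$ over $\E\in(0,1/\kappa]$ and $\vartheta\in\mathbb R^m$ lies between two positive absolute multiples of $1/\sqrt{mN}$ for all $1\le m\le N$.
\end{corollary}

\begin{proof}
The upper bounds follow from $I-\T=\kappa(I-S)$. For the second lower bound, take $A=0$ and apply Theorem \ref{Tfinite} with $\eta=\E/2$.

For the first, let $A$ and $B$ act on $\mathbb C$ as multiplication by $(1-\e^{\ii\kappa t})/(2\alpha)$ and $-\ii\lambda^{-1}\tan((1-\kappa)t)$. Then $A$ is $\alpha$-co-coercive and $B$ is maximal monotone. With $\kappa_1=\lambda/(2\alpha)$, the operator $\T$ is multiplication by
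\[
\big(1-\kappa_1+\kappa_1\e^{\ii\kappa t}\big)\,\frac{1+\e^{2\ii(1-\kappa)t}}2 .
\]
Since $\kappa(1-\kappa_1)=1-\kappa$, its logarithm is $\ii\kappa t-\frac12\kappa(1-\kappa)t^2+O(t^3)$. This agrees with $\log(1-\kappa+\kappa\e^{\ii t})$ up to $O(t^3)$. So $S$ is multiplication by $\exp(\ii t+O(t^3))$, and the proof of Theorem \ref{Trate} applies.
\end{proof}

Theorem \ref{Tfinite} shows that constant parameters need on the order of $N$ inertial steps to reach the order $1/N$. With variable parameters, two steps are enough. The next algorithm interleaves two sequences, one of which applies the operator twice as often as the other. The slow sequence plays the role of Halpern's anchor.

\begin{algorithm}\label{alg2}\ \par
\textbf{Step 1.} Fix $p_{-2}=p_{-1}=p_0\in H$ and $0<\E\le\frac2{3\kappa}$. Set $s=0$.

\textbf{Step 2.} Put $n_s=\lceil(3/2)^s\rceil$. Perform $3n_s$ blocks of three iterations of \eqref{double} with $\E_k=\E$. Within a block, use in turn
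\[
(\vartheta,\delta)=(-1,-1),\qquad(1/n_s-1,\,0),\qquad(0,0).
\]
In the first of these blocks, replace $(-1,-1)$ by $(0,0)$.

\textbf{Step 3.} Replace $s$ by $s+1$ and go to Step 2.
\end{algorithm}

Every $\E\le\frac23$ is allowed, and so is $\E=1$ when $\lambda\le\alpha$.

\begin{theorem}\label{Tvar}
Under Assumption A, the sequence generated by Algorithm \ref{alg2} converges weakly to a point of $F(S)$. For every $p^*\in F(S)$ and $k\ge1$,
\[
\|p_k-\T p_k\|\le\frac{1026\,\|p_0-p^*\|}{\E\,k}.
\]
Moreover, $k\|p_k-\T p_k\|\to0$.
\end{theorem}

\begin{proof}
The mapping $U=(1-\E)I+\E\T$ is $\eta$-averaged with $\eta\le\frac23$. For $b\in H$, put $d=b-Ub$ and $d'=Ub-U^2b$. By \eqref{avg}, $\|d-d'\|^2\le2\|d\|^2-2\|d'\|^2$. The parallelogram law gives $\|d+d'\|^2\ge4\|d'\|^2$, that is,
\begin{equation}\label{half}
\|Ub-U^2b\|\le\tfrac12\|b-U^2b\| .
\end{equation}

Let $u_s$ be the iterate at the start of stage $s$. Put $r_s=\|u_s-Uu_s\|$, $\beta=1/n_s$ and $x_0=u_s$. The $j$th block of this stage produces the three iterates
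\[
a_j=U^ju_s,\qquad Ub_j,\qquad x_j=U^2b_j,\qquad\text{where } b_j=(1-\beta)x_{j-1}+\beta a_j .
\]
All of them lie within $R_s=\|u_s-p^*\|$ of $p^*$. So $R_s$ is nonincreasing, and $\omega_s=\max_j\|a_j-x_{j-1}\|$ is at most $2R_0$.

We have $\|x_1-x_0\|\le\|b_1-u_s\|+\|U^2u_s-u_s\|\le3r_s$. For $j\ge2$,
\[
\|x_j-x_{j-1}\|\le\|b_j-b_{j-1}\|\le(1-\beta)\|x_{j-1}-x_{j-2}\|+\beta r_s .
\]
Hence
\begin{equation}\label{steps}
\|x_j-x_{j-1}\|\le r_s+2(1-\beta)^{j-1}r_s\le3r_s .
\end{equation}
Also $\|b_j-U^2b_j\|\le\|x_j-x_{j-1}\|+\beta\omega_s$. Applying $U$ does not increase the residual $\|x-Ux\|$. So $a_j$ has residual at most $r_s$, and by \eqref{half}, both $Ub_j$ and $x_j$ have residual at most
\begin{equation}\label{inside}
\tfrac12r_s+(1-\beta)^{j-1}r_s+\tfrac12\beta\omega_s .
\end{equation}

For $j=3n_s$ we have $(1-\beta)^{j-1}\le\e^{-5/2}<\frac1{12}$. Thus $t_s=(3/2)^sr_s$ satisfies
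\begin{equation}\label{trec}
t_{s+1}\le\tfrac78t_s+\tfrac34\omega_s .
\end{equation}
Since $t_0\le2R_0$, induction gives $t_s\le12R_0$. An iterate $p_k$ produced in stage $s$ has $k\le9\sum_{l\le s}n_l\le54(3/2)^s$. By \eqref{inside},
\begin{equation}\label{final}
k\|p_k-Up_k\|\le54\big(\tfrac32t_s+\tfrac12\omega_s\big)\le1026R_0 .
\end{equation}
This is the stated bound, because $I-U=\E(I-\T)$.

We next show that $\omega_s\to0$. We have
\[
\|x_j-p^*\|^2\le(1-\beta)\|x_{j-1}-p^*\|^2+\beta R_s^2-\beta(1-\beta)\|a_j-x_{j-1}\|^2 .
\]
For $s\ge1$ we have $(1-\beta)^{3n_s}\ge\frac1{64}$, so iterating this inequality gives
\begin{equation}\label{mean}
\frac1{64n_s}\sum_{j=1}^{3n_s}\|a_j-x_{j-1}\|^2\le R_s^2-R_{s+1}^2\longrightarrow0 .
\end{equation}
By \eqref{steps}, consecutive values of $\|a_j-x_{j-1}\|$ differ by at most $4r_s\le96R_0/n_s$. If $\omega_s\ge\varepsilon>0$, then at least $\varepsilon n_s/(192R_0)$ of these values are at least $\varepsilon/2$. By \eqref{mean}, this happens for only finitely many $s$.

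So $\omega_s\to0$, and $t_s\to0$ by \eqref{trec}. Now \eqref{final} gives the rate $o(1/k)$. By Opial's lemma, $\{u_s\}$ converges weakly to a point of $F(S)$. By \eqref{steps} and \eqref{inside}, the iterates of stage $s$ lie within $O(t_s+\omega_s)$ of $u_s$. Hence $\{p_k\}$ has the same weak limit.
\end{proof}

\section{Numerical Examples}

Table \ref{Tab} compares several choices in Algorithm \ref{alg}. The entries are exact values of \eqref{sigma}; no simulation was run. Every row satisfies Assumption B. For $m\le2$ this is checked from \eqref{two} and the zeros of $q$, and the last two rows are instances of \eqref{slide}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Inertial steps} & \textbf{Inertial parameters} & $\eta$ & \textbf{Speedup} $\sigma$\\ \hline
none & -- & $1/2$ & $1$\\ \hline
$1$ & $1/4$ & $1/2$ & $16/27\approx0.59$\\ \hline
$1$ & $1/3$ & $1/2$ & $0$\\ \hline
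$2$ & $(1/4,\,-1/4)$ & $1/2$ & $3/2$\\ \hline
$2$ & $(1/2,\,-1/3)$ & $1/2$ & $252/125\approx2.02$\\ \hline
$2$ & $(3/5,\,-1/3)$ & $1/2$ & $2925/1331\approx2.20$\\ \hline
$10$ & all equal to $-1/20$ & $9/10$ & $24/5$\\ \hline
$100$ & all equal to $-1/200$ & $9/10$ & $48$\\ \hline
\end{tabular}
\caption{Worst-case speedup over the best method without inertia.}
\label{Tab}
\end{table}

At the Alvarez--Attouch threshold $\frac13$, the one-step method still converges, but it loses the uniform rate $O(1/\sqrt k)$. The two-step rows have the signs $\vartheta>0>\delta$ used in \cite{IS,IKE}, and the best two lie outside the range $\vartheta<\frac13$ assumed there.

The upper bounds apply to every regression or classification model of the form \eqref{prob}. The lower bounds use rotations, so they do not restrict the subclass of convex minimization problems.

\section{Conclusion and Discussion}

We have shown that Polyak's expectation is correct for monotone inclusions and have quantified it. With constant parameters, the first inertial step gives no asymptotic worst-case gain and the second gives a factor above $2$. With $m$ steps the best factor is $\frac{16}{27}m+O(1)$, and the simple rule \eqref{slide} attains the leading term as $\eta\to1$. Over a finite horizon, the best residual has order $1/\sqrt{mN}$, which runs from the classical $1/\sqrt N$ to the optimal $1/N$. With variable parameters, double inertia reaches the optimal order.

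The lower bounds concern Algorithm \ref{alg}, in which one extrapolated point is used for the whole step. They do not cover methods with correction terms or with two different extrapolated points. The constant $\frac{16}{27}$ is sharp for averaged operators and for the case $A=0$. For fixed $\alpha$ and $\lambda$, Corollary \ref{Cor} determines the best dependence on $m$ only up to an absolute factor. The constants in Theorems \ref{Tfinite} and \ref{Tvar} have not been optimized, and the latter is much larger than that of Halpern's iteration.

\end{document}
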